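# Fundamental Domains with Short Ordering Vectors: How Many Symmetric Solutions Survive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedman breaks the symmetry of a binary program by keeping, in each orbit, the points that maximize a linear function, whose coefficients form the ordering vector. We study how many points survive in the worst orbit when the best ordering vector with $b$-bit entries is used.

For the symmetric group permuting the columns of unrestricted $r\times k$ binary matrices, $r+\log k$ bits leave one point per orbit. We show that with at most $r-\log(2rk^2)$ bits, some orbit always keeps at least $2^{k/4}$ points. For $32\log(rk)\le b\le r$ the number of survivors is $(\Theta(\min\{k,r/b\}))^k$. It is $((1+o(1))\,r/(eb))^k$ when $b\gg\log(rk)$ and $1\ll r/b\ll k$. Over all groups acting on $n$ binary variables, the worst case is $2^{\Theta(n/b)}$ for $5\le b\le n/5$.

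## 1 Introduction

Many integer programs contain interchangeable objects, and a solver that is unaware of this examines each solution many times. For example, suppose that $k$ identical machines are scheduled over $r$ periods, and that $x_{ij}$ records whether machine $j$ runs in period $i$. Permuting the columns of $x$ gives up to $k!$ copies of one schedule.

Friedman [4] proposed a general remedy. One fixes an *ordering vector* $c$ and keeps only those copies on which $c\cdot x$ is largest. The resulting polytope $F_c$ is a fundamental domain, and for column permutations it can be separated by a matching computation. If the entries of $c$ are distinct powers of two, exactly one copy of each binary solution survives, but the entries are far too long for a solver. Friedman showed that some length is unavoidable: for column permutations, a single survivor per orbit requires about $r/k^2$ bits. We know of no later improvement of this bound.

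A solver works at fixed precision, however, and a few surviving copies do little harm. In this paper we therefore ask how many copies must survive with $b$ bits. Let $\Lambda(r,k,b)$ be the number of survivors in the worst orbit of $r\times k$ binary matrices, for the best $b$-bit ordering vector. Logarithms are to base 2.

We first locate the threshold. A single survivor requires $r-\log r$ bits for every $k\ge2$, and $r+\log k$ bits suffice. The failure just below the threshold is severe:
$$b\le r-\log(2rk^2)\quad\text{implies}\quad \Lambda(r,k,b)\ge 2^{k/4}.$$

Our main result describes what happens as further bits are removed. For $32\log(rk)\le b\le r$,
$$\tfrac16\min\{k,r/b\}\ \le\ \Lambda(r,k,b)^{1/k}\ \le\ 30\min\{k,r/b\}.$$
If $b/\log(rk)\to\infty$, $r/b\to\infty$ and $r/b=o(k)$, the constant is determined as well:
$$\Lambda(r,k,b)^{1/k}=(1+o(1))\,\frac{r}{e\,b}.$$
In this range, halving the precision multiplies the number of survivors by $(2+o(1))^k$, and a random ordering vector is asymptotically as good as any other. We also treat arbitrary groups on $n$ binary variables, where the worst case is $2^{\Theta(n/b)}$ for $5\le b\le n/5$.

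Other work on symmetry handling is surveyed in [8]. Kaibel and Pfetsch [6] describe the convex hull of the lexicographically maximal packing and partitioning matrices. Hojny and Pfetsch [5] avoid long coefficients by using large families of inequalities with coefficients $0,\pm1$. These formulations are not of the form $F_c$, and our lower bounds do not apply to them.

The work closest to ours after [4] is that of Verschae, Villagra and von Niederhäusern [12]. They introduced the number of survivors in the worst orbit as a measure of effectiveness, and showed that it can be exponential for one particular domain, the one given by the Schreier–Sims inequalities. Our lower bounds hold for every ordering vector of a given precision.

The next section describes $F_c$ in terms of prices, and Section 3 locates the threshold. Sections 4 and 5 prove lower and upper bounds for shorter vectors. Section 6 combines them and discusses covering problems, Section 7 considers general groups, and Section 8 concludes.

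## 2 Fundamental Domains and Prices

Let a finite group $G$ act by affine maps $\phi_g$ on a polytope $X\subseteq[0,1]^n$ whose extreme points are binary. Following [4], put
$$F_c=\{x\in X\mid c\cdot x\ge c\cdot\phi_g x\ \ \forall g\in G\}.$$
The *survivors* of an orbit of extreme points are its members in $F_c$, that is, the maximizers of $c\cdot x$ on that orbit. Let $\Lambda(c)$ be the largest number of survivors in one such orbit. The lower bound in [4] concerns vectors with $\Lambda(c)=1$.

We write $W=2^b$, and call $c$ a *$b$-bit vector* if its entries lie in $\{0,\dots,W-1\}$. When $G$ permutes coordinates, adding a constant to all entries does not change $F_c$, so allowing signs is worth at most one bit.

Until Section 7 we take $X=[0,1]^{r\times k}$ with $k\ge2$, and $G=S_k$ permuting the columns. Then $\Lambda(r,k,b)$ is the minimum of $\Lambda(c)$ over $b$-bit vectors. We call $j\in[k]=\{1,\dots,k\}$ a *position* and $y\in\{0,1\}^r$ a *pattern*. The columns of $c$ and $x$ in position $j$ are $c_j$ and $x_j$.

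For example, let $r=k=2$ and $c_2=(0,0)$. If $c_1=(1,1)$, the patterns $(1,0)$ and $(0,1)$ survive in either order, so $\Lambda(c)=2$. If $c_1=(2,1)$, then $\Lambda(c)=1$.

Given *prices* $p\in\mathbb R^k$, define
$$u_p(y)=\max_{j}\,(c_j\cdot y-p_j),$$
and let $D_p(y)$ be the set of positions attaining the maximum. We say that $p$ *supports* a binary matrix $x$ if $j\in D_p(x_j)$ for all $j$. The first lemma is the usual duality for the assignment problem [11], in the form we need.

**Lemma 1.** *Let $c$ be a $b$-bit vector and $x$ a binary matrix.*

(a) *If $p$ supports $x$, then $x\in F_c$, and $p$ supports every survivor of the orbit of $x$.*

(b) *Let $x\in F_c$. In the complete digraph on $[k]$, give the arc $l\to j$ the length $(c_j-c_l)\cdot x_j$. There is no negative cycle, and the distances $p_j$ from vertex 1 form an integer vector that supports $x$ and satisfies $|p_j|\le r(W-1)$. This vector is the same for all survivors of the orbit.*

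Proof: For every $x'$ in the orbit,
$$c\cdot x'\le\sum_j u_p(x'_j)+\sum_jp_j,$$
with equality exactly when $p$ supports $x'$. The right side is constant on the orbit, which proves (a).

The length of a cycle is the loss in $c\cdot x$ when, for each of its arcs $l\to j$, the pattern $x_j$ is moved to position $l$. It is nonnegative since $x\in F_c$. A vector $q$ supports $x$ exactly when $q_j\le q_l+(c_j-c_l)\cdot x_j$ for all $l,j$. Thus the distance vector is the componentwise largest supporting vector with $q_1=0$. By (a), it depends only on the orbit. The arcs $1\to j$ and $j\to1$ give the bound on $|p_j|$. □

We call the vector in (b) the *canonical prices* of the orbit. Both lower bounds for the symmetric group use the following observation, which lets us ignore positions that take no part in a tie.

**Lemma 2.** *Let $p\in\mathbb R^k$, and let $B_1,\dots,B_m$ be disjoint sets of positions. Suppose that for each $i$ there are $|B_i|$ distinct patterns $y$ with $B_i\subseteq D_p(y)$. Then $\Lambda(c)\ge\prod_i|B_i|!$.*

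Proof: For each $j$ outside the sets $B_i$, lower $p_j$ to $\max_y(c_j\cdot y-u_p(y))$, and let $x_j$ be a pattern attaining this maximum. The function $u_p$ is unchanged, no set $D_p(y)$ shrinks, and now $j\in D_p(x_j)$.

Fill each $B_i$ with its patterns in any order. This gives $\prod_i|B_i|!$ distinct matrices in one orbit, all supported by the new prices. They survive by Lemma 1(a). □

## 3 The Threshold for the Symmetric Group

We will use the fact that, for fixed $j$ and $l$, the integer $(c_j-c_l)\cdot y$ takes at most $r(W-1)+1\le rW$ values. Part (a) below is the familiar lexicographic sorting of columns. Part (b) combines Lemma 2 with the counting argument for distinct subset sums [2]. The substance is in part (c).

**Theorem 1.**

(a) *If $b\ge r+\log k$, then $\Lambda(r,k,b)=1$.*

(b) *If $b<r-\log r$, then $\Lambda(r,k,b)\ge2$.*

(c) *For every $b$,*
$$\log\Lambda(r,k,b)\ge\frac k3\left(1-k^2r\,2^{\,b-r-1}\right).$$
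*In particular, $\Lambda(r,k,b)\ge2^{k/4}$ if $b\le r-\log(2rk^2)$.*

Proof: For (a), take $c_{ij}=(k-j)2^{r-i}$. By the rearrangement inequality, the only survivor of an orbit has its columns in nonincreasing order as binary numbers.

For (b), we have $2^r>rW$, so two distinct patterns give the same value of $(c_1-c_2)\cdot y$. Let $p_1$ be this value, let $p_2=0$, and make the other prices very large. Lemma 2 applies with $B_1=\{1,2\}$.

For (c), fix a $b$-bit vector $c$. We need many disjoint ties that hold under the same prices. Consider the linear program with a variable $\pi(y,P)\ge0$ for each pattern $y$ and each pair $P$ of positions:
$$\max\ \sum_{y,P}\pi(y,P)\sum_{j\in P}c_j\cdot y$$
subject to
$$\sum_P\pi(y,P)=2^{-r}\quad\forall y,\qquad\qquad \sum_y\sum_{P\ni j}\pi(y,P)=\frac2k\quad\forall j.$$
The uniform distribution is feasible. Let $\pi$ be optimal, and let $p_j$ be optimal dual variables for the second family of constraints. By complementary slackness, if $\pi(y,P)>0$ then $P$ maximizes $\sum_{j\in P}(c_j\cdot y-p_j)$. That is, $P$ consists of two best positions for $y$ at the prices $p$.

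For $P=\{j,l\}$ with $j<l$, define the *type* of $(y,P)$ to be $(P,(c_j-c_l)\cdot y)$. There are at most $k^2rW/2$ types. Call a type *rich* if it occurs in the support of $\pi$ with two different patterns. Any other type has mass at most $2^{-r}$, so the rich types have total mass at least $1-k^2r2^{b-r-1}$.

Form the graph on $[k]$ whose edges are the pairs that have a rich type. The weights $\frac k2\sum_y\pi(y,P)$ form a fractional matching in this graph, of value at least $\frac k2(1-k^2r2^{b-r-1})$. Some maximum fractional matching consists of disjoint edges of weight $1$ and odd cycles of weight $1/2$ per edge [11]. Hence there is a matching $M$ whose size is at least two thirds of that value.

For each $P\in M$, take two patterns $y\ne y'$ that occur with a common rich type of $P$. They prefer the same position of $P$ to the other, by the same nonnegative margin. Raise the price of the preferred position by this margin. Each of $y,y'$ now values both positions of $P$ at its former second best value, and no price has fallen. So after all these changes, $P\subseteq D_p(y)\cap D_p(y')$. Lemma 2 gives $\Lambda(c)\ge2^{|M|}$. □

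## 4 Ties in Large Blocks

With fewer bits we can tie $t$ patterns across $t$ positions. The pigeonhole principle easily gives one such block. The difficulty is to cover all positions by blocks that are optimal under the same prices.

We start from a matrix whose columns are constant on each block, where the ties are automatic. We then show that each repeated pattern can be replaced by $t$ distinct ones. The reason is that one block affects the canonical prices through only a few numbers. A similar insensitivity of extremal prices is well known for assignment markets [7].

**Theorem 2.** *Let $1\le t\le k$ be an integer with $t\,(b+\log(2rk^2))\le r$, and write $k=qt+v$ with $0\le v<t$. Then*
$$\Lambda(r,k,b)\ \ge\ (t!)^q\,v!\ \ge\ (t/e)^k\,e^{-t/e}.$$

Proof: Fix a $b$-bit vector $c$. Let $t_1,\dots,t_m$ consist of $q$ copies of $t$, together with $v$ if $v>0$. Choose independent uniformly random patterns $y_1,\dots,y_m$, and consider the orbit of the matrix that has $t_i$ copies of $y_i$ for each $i$.

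Select a survivor by any fixed rule. It gives a partition $B_1,\dots,B_m$ of $[k]$, with $|B_i|=t_i$ and with $y_i$ in the positions $B_i$. Let $p$ be the canonical prices and put
$$Y_i=\{y\mid B_i\subseteq D_p(y)\}.$$
Then $y_i\in Y_i$. By Lemma 2, it suffices to show that with positive probability $|Y_i|\ge t_i$ for all $i$.

Fix $i$ and all the patterns $y_h$ with $h\ne i$. We claim that $p$ is determined by the set $B_i$ and the numbers $p_j$ for $j\in B_i$.

Given $B_i$, place the copies of the other patterns outside $B_i$ so as to maximize their contribution to $c\cdot x$, breaking ties by a fixed rule. This placement does not depend on $y_i$. Together with $y_i$ in the positions $B_i$ it forms a survivor, so $p$ is the distance vector in the digraph of this survivor. In that digraph, the lengths of the arcs with heads outside $B_i$ do not depend on $y_i$.

For $j\notin B_i$, split a shortest path from 1 to $j$ at its last vertex in $B_i$, if it has one. This gives
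$$p_j=\min_{l\in B_i\cup\{1\}}\big(p_l+\ell(l,j)\big),$$
where $\ell(l,j)$ is the least length of a path from $l$ to $j$ using only arcs with heads outside $B_i$. Since $p_1=0$, the claim follows.

By the claim and Lemma 1(b), as $y_i$ varies the pair $(B_i,p)$ takes at most $k^{t_i}(2rW)^{t_i}\le(2krW)^t$ values. Each value determines $Y_i$, and $Y_i$ contains $y_i$. Hence at most $(t_i-1)(2krW)^t$ choices of $y_i$ give $|Y_i|<t_i$. Summing over $i$, the probability of failure is less than
$$k\,(2krW)^t\,2^{-r}\le(2rk^2W)^t\,2^{-r}\le1.$$

This proves the first inequality. The second follows from $t!\ge(t/e)^t$ and $v!\ge(t/e)^v(v/t)^v\ge(t/e)^ve^{-t/e}$. □

For example, if $b\le r/k-\log(2rk^2)$ we may take $t=k$. Then every $b$-bit domain contains an entire orbit of $k!$ distinct matrices.

## 5 Random Ordering Vectors

We now show that a random vector leaves few more survivors than Theorem 2 requires. Heuristically, a pattern offers $r$ bits of freedom and a tie costs $b$ bits, so a typical pattern can take part in only about $r/b$ ties. This count fails for affinely dependent patterns, whose ties are not independent events. We handle this by noting that such patterns also have short descriptions.

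A *tight graph* of $c$ is a bipartite graph between some patterns and some positions, for which there are integers $u_y\in[0,rW)$ and $p_j$ with
$$c_j\cdot y=u_y+p_j\qquad\text{for every edge } yj .$$
Subgraphs of tight graphs are tight. Given positive integers $d,K,\Delta$ with $d,K\ge2$, a *core* is a nonempty tight graph in which every pattern has degree at least $d$, and every position has degree at least $K$ and at most $\Delta$.

We use the standard fact that an affine subspace of dimension $\rho$ contains at most $2^\rho$ patterns [10]. It holds because the subspace projects injectively onto some $\rho$ coordinates.

**Lemma 3.** *Suppose that, for some $0<\varepsilon<1$,*
$$\frac{r+b+\log r}{(1-\varepsilon)d}+\frac{\Delta}{\varepsilon d}+2\log k+3\ \le\ \frac{b\log K}{1+\log K}.\tag{1}$$
*Then a uniformly random $b$-bit vector has no core with probability at least $2/3$.*

Proof: Consider a core of some vector $c$, and order its patterns arbitrarily. Call an edge $yj$ *fresh* if $y$ is not in the affine hull of the earlier neighbors of $j$, and *stale* otherwise. Let $f_j$ be the number of fresh edges at $j$, and let $R=\sum_jf_j$. The neighbors of $j$ span an affine space of dimension $f_j-1$, so
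$$f_j-1\ge\log K.\tag{2}$$

Call a pattern *expensive* if it has fewer than $\varepsilon d$ stale edges, and *cheap* otherwise. An expensive pattern has more than $(1-\varepsilon)d$ fresh edges, so there are at most $R/((1-\varepsilon)d)$ expensive patterns. For a cheap pattern $y$, choose a stale edge $yj$ with $f_j$ least, and write $j(y)$ for its position. Then
$$\sum_{y\text{ cheap}}f_{j(y)}\le\frac1{\varepsilon d}\sum_{\text{edges }yj}f_j\le\frac{\Delta R}{\varepsilon d}.\tag{3}$$

We form a *record* of the core, in which only the patterns with a fresh edge appear. The record has two parts.

- Its *skeleton* lists the positions of the $R$ fresh edges, pattern by pattern. It marks where each pattern begins, and gives for that pattern either the position $j(y)$ or the label "expensive".
- Its *data* are the values $(y,u_y)$ of these patterns, in order.

We count the records with $R$ fresh edges that arise from any core of any vector. There are at most $(k(k+2))^R\le(2k^2)^R$ skeletons, and the skeleton determines the numbers $f_j$.

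Given the skeleton, choose the data in order. An expensive pattern has at most $2^r\cdot rW$ possibilities for $(y,u_y)$. A cheap pattern $y$ lies in the affine hull of the earlier patterns joined to $j(y)$ by fresh edges, and those patterns are already in the record. So there are at most $2^{f_{j(y)}}$ possibilities for $y$. The number $u_y$ is then forced, because $u$ agrees with an affine function on the neighbors of $j(y)$. By (3), the number of records is at most $2^{AR}$, where
$$A=1+2\log k+\frac{r+b+\log r}{(1-\varepsilon)d}+\frac{\Delta}{\varepsilon d}.$$

Now fix one such record and let $c$ be random. At each position $j$ of the record, the fresh edges join $j$ to affinely independent patterns $y_0,\dots,y_{f_j-1}$. If $c$ has a core with this record, then
$$c_j\cdot(y_a-y_0)=u_{y_a}-u_{y_0},\qquad a=1,\dots,f_j-1.$$
These equations determine some $f_j-1$ entries of $c_j$ from the others, so they hold with probability at most $W^{-(f_j-1)}$. The columns of $c$ are independent, and (2) gives $f_j-1\ge f_j\log K/(1+\log K)$. So the equations hold at all positions with probability at most
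$$2^{-Rb\log K/(1+\log K)}\le2^{-(A+2)R},$$
by (1). The probability that a core exists is therefore at most $\sum_{R\ge1}4^{-R}=1/3$. □

To count survivors we use Brègman's theorem [1]: a square $0/1$ matrix with positive row sums $\delta_i$ has permanent at most $\prod_i(\delta_i!)^{1/\delta_i}$.

We also need two elementary estimates for integers $\delta,\mu\ge1$ and real $z\ge0$:
$$(\delta!)^{1/\delta}\le\frac{\delta+2\sqrt\delta}{e},\qquad\qquad\frac{z^\mu}{\mu!}\le e^{z-1}.\tag{4}$$
For the first, $\delta!\le e\sqrt\delta\,(\delta/e)^\delta$ and $(e\sqrt\delta)^{1/\delta}\le e^{1/\sqrt\delta}\le1+2/\sqrt\delta$. For the second, $z^\mu e^{-z}$ is largest at $z=\mu$, and $\mu!\ge\mu^\mu e^{1-\mu}$.

**Lemma 4.** *Let $c$ be a $b$-bit vector with no core, and put $s=d+2\sqrt d$. Then*
$$\Lambda(c)^{1/k}\le k^{(d+K)/\Delta}\;e^{2K/s}\;\frac se.$$

Proof: Take a tight graph with $m$ patterns in which every position has degree at most $\Delta$. Repeatedly delete a pattern of degree less than $d$ or a position of degree less than $K$. As there is no core, this removes the whole graph. Therefore
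$$\text{such a graph has at most } dm+Kk \text{ edges.}\tag{5}$$

Let $x\in F_c$ be binary. Take integer prices $p$ supporting $x$, shifted so that $\min_jp_j=0$. Then every $u_p(y)$ is an integer in $[0,rW)$. Join each distinct pattern $y$ of $x$ to the positions in $D_p(y)$. This is a tight graph with at most $k$ patterns. By Lemma 1(a), every survivor of the orbit of $x$ has in each position a neighbor of that position.

Call a position *heavy* if its degree exceeds $\Delta$, and *light* otherwise. Let $h$ be the number of heavy positions. Keeping exactly $\Delta$ edges at each of them and applying (5) gives $h\le(d+K)k/\Delta$. The heavy positions can be filled in at most $k^h$ ways.

Fix one way that extends to a survivor. Let $Y$ be the set of patterns with copies still to be placed. Let $\mu_y\ge1$ be the number of remaining copies of $y\in Y$, and let $\delta_y\ge1$ be its number of light neighbors. Then $\sum_y\mu_y=k-h$, and (5) gives
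$$\sum_{y\in Y}\delta_y\le d|Y|+Kk.$$

Form the adjacency matrix between $Y$ and the light positions, with the row of $y$ repeated $\mu_y$ times. The number $N$ of extensions is its permanent divided by $\prod_y\mu_y!$. Put
$$z_y=\frac{(1+1/\sqrt d)\,\delta_y+\sqrt d}{s}.$$
Since $2\sqrt{\delta_y}\le\sqrt d+\delta_y/\sqrt d$, the first estimate in (4) gives $(\delta_y!)^{1/\delta_y}\le z_ys/e$. The bound on $\sum_y\delta_y$ gives $\sum_y(z_y-1)\le2Kk/s$. By Brègman's theorem and the second estimate in (4),
$$N\le\Big(\frac se\Big)^{k-h}\prod_{y\in Y}\frac{z_y^{\mu_y}}{\mu_y!}\le\Big(\frac se\Big)^{k-h}e^{2Kk/s}.$$
Multiplying by $k^h$ and using $s\ge e$ proves the lemma. □

## 6 The Trade-off, and Covering Problems

We can now combine the two bounds.

**Theorem 3.** *Write $\tau=r/b$.*

(a) *If $32\log(rk)\le b\le r$, then*
$$\tfrac16\min\{k,\tau\}\le\Lambda(r,k,b)^{1/k}\le30\min\{k,\tau\}.$$

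(b) *If $b/\log(rk)\to\infty$, $\tau\to\infty$ and $\tau/k\to0$, then*
$$\Lambda(r,k,b)^{1/k}=(1+o(1))\,\tau/e.$$

*In both parts, a uniformly random $b$-bit vector satisfies the upper bound with probability at least $2/3$.*

Proof: (a) The lower bound is trivial if $\min\{k,\tau\}\le6$. Otherwise, since $\log(2rk^2)\le2\log(rk)\le b/16$, Theorem 2 applies with
$$t=\min\{k,\lfloor16\tau/17\rfloor\}\ge\tfrac34\min\{k,\tau\}.$$
It gives $\Lambda^{1/k}\ge t\,e^{-1-1/e}\ge t/4$, which suffices.

For the upper bound, $\Lambda(c)\le k!\le k^k$ always holds. To obtain $30\tau$, take
$$d=\lceil24\tau\rceil,\qquad K=2,\qquad\varepsilon=\tfrac12,\qquad\Delta=\lceil(d+2)\log k\rceil.$$
The first term of (1) is at most $6r/d\le b/4$. The second is at most $3\log k$. So the left side is at most $b/4+8\log k\le b/2$, and (1) holds. Since $24\le d\le25\tau$, we have $33\le s\le1.41d$. Lemmas 3 and 4 give
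$$\Lambda(c)^{1/k}\le2\,e^{4/33}\cdot1.41\,d/e\le30\tau.$$

(b) For the lower bound, apply Theorem 2 with $t=\lfloor r/(b+\log(2rk^2))\rfloor$. Here $t=(1-o(1))\tau$ and $t/k\to0$.

For the upper bound, fix $\gamma>0$ and take
$$\varepsilon=\Big(\frac{\log(rk)}b\Big)^{1/4},\qquad d=\lceil(1+\gamma)\tau\rceil,\qquad K=\lceil\sqrt d\,\rceil,\qquad\Delta=\lceil\varepsilon^2bd\rceil.$$
Then $\varepsilon\to0$ and $K\to\infty$. The first term of (1) is at most $(1+o(1))b/(1+\gamma)$. The second is at most $2\varepsilon b=o(b)$, and $2\log k+3=o(b)$. The right side is $(1-o(1))b$, so (1) eventually holds.

In Lemma 4 we have $k^{(d+K)/\Delta}\le2^{2\varepsilon^2}\to1$, $K/s\to0$ and $s/d\to1$. Hence $\Lambda(c)^{1/k}\le(1+\gamma+o(1))\tau/e$. As $\gamma$ was arbitrary, the result follows. □

Many applications constrain the rows of $x$. Restricting to an invariant set of matrices can only decrease $\Lambda(c)$, so the upper bounds hold for packing, partitioning and covering problems.

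For covering problems, where every row contains a 1, the lower bounds also survive with little loss. In the proof of Lemma 2, after lowering the prices, choose a position $j\in D_p(\mathbf 1)$ and put the all-ones pattern there. If $j$ lies in some $B_i$, remove it from $B_i$ and discard one of the patterns of that block. All the resulting matrices are covering matrices, and their number drops by a factor of at most $\max_i|B_i|$. This factor is 2 in Theorem 1(c) and $t$ in Theorem 2. In particular, Theorem 3(b) holds unchanged for covering problems.

Our lower bounds do not cover packing or partitioning problems, since the patterns we construct need not have disjoint supports.

## 7 General Groups and Products

We return to an arbitrary finite group acting affinely on a polytope $X\subseteq[0,1]^n$ with binary extreme points. The isolation lemma [9] states that random weights from a range of size $W$ give a unique optimum in a fixed set of binary vectors with probability at least $1-n/W$; see [3] for refinements. To handle all orbits at once we need a tail bound, which we obtain by iterating the threshold argument of [9].

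**Lemma 5.** *Let $V\subseteq\{0,1\}^n$, let $D\ge1$ be an integer, and let $c$ be a uniformly random $b$-bit vector. The probability that $c\cdot x$ has more than $2^{D-1}$ maximizers in $V$ is at most $\binom nD(2/W)^D$.*

Proof: Suppose that the set $M_0$ of maximizers has more than $2^{D-1}$ elements. For $a=1,\dots,D$, let $i_a$ be the first coordinate that is not constant on $M_{a-1}$. Let $v_a$ be a most frequent value of that coordinate, and let $M_a$ be the elements of $M_{a-1}$ with this value. Each step is possible because $|M_{a-1}|>2^{D-a}\ge1$. Moreover $i_1<\dots<i_D$, so there are at most $\binom nD2^D$ possible sequences $(i_a,v_a)$.

Fix a sequence, and fix the entries of $c$ outside $\{i_1,\dots,i_D\}$. Let $V_a$ consist of the $x\in V$ with $x_{i_1}=v_1,\dots,x_{i_a}=v_a$. If the sequence occurs, then $M_{a-1}$ is the set of maximizers in $V_{a-1}$, and it contains points with both values of $x_{i_a}$. Thus $c_{i_a}=m_0-m_1$, where $m_v$ is the maximum of $\sum_{i\notin\{i_1,\dots,i_a\}}c_ix_i$ over the $x\in V_{a-1}$ with $x_{i_a}=v$.

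Taking $a=D,D-1,\dots,1$ in turn determines all $D$ remaining entries of $c$. So each sequence occurs with probability at most $W^{-D}$. □

**Theorem 4.** *Let $b\ge5$.*

(a) *For every such group action there is a $b$-bit vector $c$ with*
$$\log\Lambda(c)\le\Big\lfloor\frac n{b-\log(2eb)}\Big\rfloor.$$

(b) *For every $n$ there is a group permuting the coordinates of $[0,1]^n$ for which every $b$-bit vector $c$ has*
$$\log\Lambda(c)\ge\Big\lfloor\frac n{2b+2\log b+6}\Big\rfloor.$$

Proof: For (a), put $\beta=b-\log(2eb)>0$ and $D=\lfloor n/\beta\rfloor+1$. Then $D>n/b$, so $\binom nD\le(en/D)^D\le(eb)^D$. By Lemma 5, a given orbit has more than $2^{D-1}$ survivors with probability at most $2^{-\beta D}<2^{-n}$. There are at most $2^n$ orbits of extreme points, so some $c$ works for all of them.

For (b), let $r=b+\lceil\log b\rceil+2$. Then $r<4b$, so $2^r>rW$. Arrange the coordinates in $m=\lfloor n/(2r)\rfloor$ disjoint $r\times2$ matrices, fixing any that are left over. Let the group be the product of the $m$ column exchanges. As in Theorem 1(b), each matrix has two distinct patterns that are optimal in either order. Combining these choices gives $2^m$ survivors in one orbit. □

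For example, $n/2+O(\log n)$ bits leave at most two copies of each solution, whatever the group. For $5\le b\le n/5$, the two parts show that the worst case over all groups is $2^{\Theta(n/b)}$.

## 8 Conclusions

For column permutations of unrestricted binary matrices, we have located the precision needed to remove all symmetry to within an additive $\log(rk)+O(1)$ bits. For $32\log(rk)\le b\le r$ we have determined the number of survivors up to a constant factor per column, and in the range of Theorem 3(b) up to a factor $1+o(1)$ per column. In that range, no choice of $c$ improves asymptotically on a random one.

These results concern the worst orbit. For one orbit fixed in advance, the isolation lemma shows that $O(\log n)$ random bits per entry usually leave a single survivor.

Several questions remain. We do not know the trade-off for packing and partitioning matrices, or for $b$ below order $\log(rk)$. We have no deterministic construction of vectors that attain Theorem 3. Finally, for large $b$ with $b=o(n)$, Theorem 4 leaves the coefficient of $n/b$ between $1/2$ and $1$.
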